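\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Cyc}{\mathcal C}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\row}{row}

\title{\Large\bf The cost of robust Kaczmarz methods\\ for nearly singular flow and $H(\mathrm{div})$ systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kaczmarz method can be made robust for nearly singular systems by adding a projection onto an approximate kernel. For flow problems this kernel is large and the projection is dense. We ask how many nonzeros are needed if ordinary rows are added instead. For every graph with $n$ edges and arbitrary positive resistances, we construct a generating set of the cycle space for which the condition number and the number of vectors through each edge are both $\exp(O(\sqrt{\log n\log\log n}))$. Plain Kaczmarz sweeps over these rows halve the error in $n^{1+o(1)}$ operations, uniformly in the resistances. We also prove that an overhead of $\exp(\Omega(\sqrt{\log n}))$ is unavoidable, so no polylogarithmic bound exists. Both results carry over to lowest-order Raviart--Thomas discretizations of $H(\mathrm{div})$ problems. The upper bound holds on every shape-regular mesh with arbitrary jumps in both coefficients, and the lower bound holds on uniform cubic meshes.
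\end{abstract}

\section{Introduction}
Let $Ax=b$ be a consistent system with $A\in\R^{m\times n}$ and rows $a_i^\top$. A step of the Kaczmarz method \cite{Kac} with relaxation parameter $\omega$ is
\begin{equation}\label{eq:kacz}
x\leftarrow x+\omega\,\frac{b_i-a_i^\top x}{\nm{a_i}^2}\,a_i .
\end{equation}
Its cost is proportional to the number of nonzeros of $a_i$. The number of steps depends on how well the normalized rows generate the row space, both for random selection \cite{SV} and for cyclic sweeps, which are successive subspace corrections \cite{OZ,XZ}. One may append any equation $y^\top Ax=y^\top b$ without changing the solutions. The best efficiency attainable by \eqref{eq:kacz} is therefore a property of the row space: it depends on whether this space has a generating set that is both sparse and well conditioned.

We study this question for \emph{flow systems}. Let $G$ be a graph with $n$ edges and resistances $r_e>0$, and let $\Cyc(G)$ be its cycle space, that is, the space of divergence-free flows. A flow system is one with
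\begin{equation}\label{eq:flow}
\row(A)=R^{1/2}\,\Cyc(G),\qquad R=\operatorname{diag}(r_e).
\end{equation}
Electrical networks, Darcy flow and lowest-order $H(\mathrm{div})$ problems all lead to such systems.

\subsection{Motivation}
Ke and Luo \cite{KL} consider matrices $A(\epsilon)$ whose row space loses dimension at $\epsilon=0$. They follow each Kaczmarz sweep by a projection onto an \emph{approximate kernel} and prove a rate that is uniform for small $\epsilon$. Among their motivating applications is the $H(\mathrm{div})$ problem with bilinear form
\begin{equation}\label{eq:hdiv}
a(u,v)=(\lambda\dv u,\dv v)+(\beta u,v).
\end{equation}
For $\lambda=1$ and $\beta=\epsilon^2$, lumping and rescaling the mass matrix on a uniform mesh gives the stiffness matrix $A(\epsilon)A(\epsilon)^\top$ with $A(\epsilon)=[D^\top,\ \epsilon I]$, where $D$ is the discrete divergence. Here the approximate kernel takes up a fixed fraction of all dimensions, and projecting onto it is itself a large global problem. The rate in \cite{KL} also involves the smallest nonzero singular value of a block of $A(0)$, which degenerates under mesh refinement.

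The classical remedy is to split the kernel into local pieces \cite{LWXZ,Sch}; see \cite{Bha} for a recent characterization. For constant coefficients, geometry supplies the pieces \cite{AFW,HX}. For general coefficients, local eigenproblems give robust coarse spaces \cite{OWZD,Spi}, but they come with no almost linear bound on the total support of the basis. This leads to the question of this paper:
\begin{quote}
\emph{How many nonzeros must the added rows have for Kaczmarz to converge quickly on a flow system, whatever the graph and the coefficients?}
\end{quote}

The closest earlier result is due to Kelner, Orecchia, Sidford and Zhu \cite{KOSZ}. They apply randomized Kaczmarz to the fundamental cycles of a low-stretch tree and need only $n\log^{O(1)}n$ steps. These cycles may be very long, so their running time relies on a data structure that updates a cycle without reading its edges. This update is a bottleneck in practice \cite{Dew}, and its analogue for cuts is conditionally hard \cite{HJW}. In the other direction, Freedman and Hastings \cite{FH} construct a cycle basis in which each edge lies on $O(\log^2n)$ cycles, but they do not control its conditioning.

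\subsection{Main contributions}
We determine the worst-case overhead per edge to be $\exp((\log n)^{1/2+o(1)})$.
\begin{itemize}
\item Every flow system is equivalent to a system $\widehat Ax=\widehat b$ with unit rows, at most $s$ nonzeros per column, and nonzero singular values in $[1,\sqrt s]$, where
\[
s=\exp\big(O(\sqrt{\log n\log\log n})\big)
\]
(Theorem~\ref{thm:main}). The bound does not depend on the resistances or on the dimension of an approximate kernel. Kaczmarz sweeps in any order then converge with almost linear work.
\item There are explicit graphs with only two resistance values on which any Kaczmarz schedule with $\omega\le1$ that halves every error uses at least $\frac14n\,2^{\frac12\sqrt{\log_2n}}$ nonzeros, whichever rows are added (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). Thus such schedules cannot reach the running time of \cite{KOSZ} with explicitly stored rows.
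\item Both bounds hold for Raviart--Thomas discretizations of \eqref{eq:hdiv} (Theorem~\ref{thm:hdiv}). In particular, in three dimensions there are coefficients for which no family of finite element functions has both polylogarithmic overlap and polylogarithmic condition number.
\end{itemize}
To our knowledge, neither an almost linear upper bound nor a superpolylogarithmic lower bound was known for arbitrary weights. The upper bound concerns the iteration and its storage. We do not claim that the rows can be constructed in almost linear time.

\subsection{Outline}
Section~\ref{sec:pre} collects notation and known tools. Section~\ref{sec:cap} solves a maximum-norm version of the problem, and Section~\ref{sec:kacz} converts it into a robust Kaczmarz method. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:hdiv} treats $H(\mathrm{div})$, and Section~\ref{sec:con} concludes.

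\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Graphs $G=(V,E)$ are finite and have no loops. Parallel edges are allowed, and each edge has a fixed orientation. A \emph{flow} is a vector $f\in\R^E$, and $\dv f\in\R^V$ is outflow minus inflow. The elements of $\Cyc(G)=\ker\dv$ are \emph{circulations}. Paths and cycles are identified with their signed indicator vectors. The set $\delta(S)$ consists of the edges with exactly one end in $S\subset V$. For a function $c$ on a finite set we write $c(S)=\sum_{e\in S}c_e$. Inequalities such as $|f|\le\theta$ are entrywise. The energy inner product is $\dual{f,g}_r=\sum_er_ef_eg_e$.

We use three standard facts.
\begin{itemize}
\item Every circulation $f$ is a positive combination of cycles directed along $f$. This is called a \emph{conformal decomposition}.
\item Given a spanning forest, $f$ is the combination of its fundamental cycles whose coefficients are the values of $f$ off the forest.
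\item A vector $d\in\R^V$ is the divergence of a flow bounded by $t$ if and only if $|d(S)|\le t|\delta(S)|$ for all $S\subset V$.
\end{itemize}

\subsection{Two results on graphs}
\begin{lem}[Low-stretch forests \cite{AKPW,EEST}]\label{lem:stretch}
A graph $H$ with at most $N$ edges and positive edge costs $c$ has a spanning forest whose fundamental cycles have total cost $O(\log^3N)\,c(H)$.
\end{lem}
This is the average stretch bound of \cite{EEST} for the lengths $c$, applied after each edge $e$ is replaced by $\lceil|H|c_e/c(H)\rceil$ parallel copies. Here $|H|$ is the number of edges.

\begin{lem}[R\"acke's decomposition \cite{Rae,HHR}]\label{lem:racke}
Let $H$ be a connected graph with at most $N$ edges. There is a rooted tree of height $O(\log N)$, whose leaves are the vertices of $H$, with the following property. Let $S_v$ be the set of leaves below the node $v$. Suppose that demands between pairs of vertices are given, and that for every $v$ the pairs separated by $S_v$ have total demand at most $|\delta(S_v)|$. Then all demands can be routed simultaneously and fractionally along paths of $H$, with load $\log^{O(1)}N$ on each edge.
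\end{lem}

\subsection{Successive subspace correction}
\begin{Def}\label{def:stab}
A finite list $\Phi$ of nonzero vectors in a finite dimensional Hilbert space is \emph{$\gamma$-stable} if
\begin{equation}\label{eq:stab}
\sum_{\varphi\in\Phi}\frac{\ell(\varphi)^2}{\nm\varphi^2}\ge\gamma\nm\ell_*^2
\qquad\text{for every linear functional }\ell,
\end{equation}
where $\nm\cdot_*$ is the dual norm. For a list of circulations, the \emph{size} is $\sum_\varphi|\supp\varphi|$, and the \emph{overlap} is the largest number of supports that contain one edge.
\end{Def}
If the squared norm is changed by a factor between $c_1$ and $c_2$, then \eqref{eq:stab} remains true with $\gamma c_1/c_2$ in place of $\gamma$.

The next estimate is a standard one in the theory of \cite{XZ}. We include its proof.
\begin{lem}\label{lem:ssc}
Suppose that the inner product is a sum of semidefinite forms $\dual{\cdot,\cdot}_K$. Let $v_1,\dots,v_J$ be a $\gamma$-stable list of unit vectors such that, for each $K$, at most $s$ of them have $\nm{v_j}_K\ne0$. Then $\sum_j\dual{f,v_j}^2\le s\nm f^2$ for all $f$. Moreover, the sweep $e_j=e_{j-1}-s^{-1}\dual{e_{j-1},v_j}v_j$ satisfies
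\[
\nm{e_J}^2\le\Big(1-\frac\gamma{4s}\Big)\nm{e_0}^2 .
\]
\end{lem}
\begin{proof}
For $x\ge0$, the Cauchy--Schwarz inequality gives
\[
\sum_{i,j}|\dual{v_i,v_j}|x_ix_j\le\sum_K\Big(\sum_jx_j\nm{v_j}_K\Big)^2\le s\sum_jx_j^2 .
\]
Hence the Gram matrix and its strictly lower triangular part both have norm at most $s$. This proves the first claim. Put $t_j=\dual{e_{j-1},v_j}$. Then $\nm{e_0}^2-\nm{e_J}^2\ge\nm t^2/s$, and
\[
\dual{e_0,v_j}=t_j+s^{-1}\sum_{i<j}\dual{v_i,v_j}t_i .
\]
Therefore $\gamma\nm{e_0}^2\le4\nm t^2$, and the second claim follows.
\end{proof}

\section{Sparse Generators for Bounded Circulations}\label{sec:cap}
We first replace the energy by capacities on the edges. For $n\ge3$ put
\[
\Lambda(n)=\exp\big(C\sqrt{\ln n\,\ln\ln n}\big),
\]
where the absolute constant $C$ may increase from one statement to the next.

\begin{Def}\label{def:gen}
Let $\theta,c\in(0,\infty)^E$ be capacities and costs. A finite list $\Phi\subset\Cyc(G)$ is a \emph{$\Lambda$-generator} for $(\theta,c)$ if
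\begin{itemize}
\item[(i)] $|\varphi|\le\theta$ for every $\varphi\in\Phi$;
\item[(ii)] $\sum_{\varphi\in\Phi}c(\supp\varphi)\le\Lambda\,c(E)$;
\item[(iii)] every circulation $f$ with $|f|\le\theta$ equals $\sum_\varphi a_\varphi\varphi$ for some coefficients $|a_\varphi|\le\Lambda$.
\end{itemize}
\end{Def}
For equal capacities, Lemma~\ref{lem:stretch} gives a generator made of cycles. For unequal capacities cycles do not suffice. A cycle carries no more than its thinnest edge allows, so saturating a thick edge can take many cycles, and each of them pays the full cost of that edge. We will merge thin paths into thicker ones, one range of capacities at a time.

\subsection{Bundles}
For an integer $B\ge1$, a \emph{bundle} in a graph is a list of $B$ paths, all from the same vertex $x$ to the same vertex $y\ne x$. Its flow is the sum of these paths.

\begin{lem}\label{lem:bundle}
Let $H$ have at most $N$ edges. For every $B$ there is a list of bundles with the following properties.
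\begin{itemize}
\item[(i)] Each edge lies on at most $\log^{O(1)}N$ of their paths in total.
\item[(ii)] Let $g$ be a flow with $|g|\le1$, and let $d=\dv g$. If $d(S)=0$ whenever $|\delta(S)|<B$, then $d$ is also the divergence of a combination of the bundle flows with coefficients in $[-2,2]$.
\end{itemize}
\end{lem}
\begin{proof}
We may assume that $H$ is connected. Take the tree of Lemma~\ref{lem:racke}, and let $\eta$ be its height. Put $k_v=\lceil|\delta(S_v)|/B\rceil$ if $|\delta(S_v)|\ge B$, and $k_v=0$ otherwise. Then $Bk_v\le2|\delta(S_v)|$.

We assign a set $P_v$ of \emph{tokens} to each node, starting at the leaves. A leaf $x$ receives $k_x$ new tokens, which are located at $x$. For an inner node $v$, let $U_v$ be the union of the sets $P_w$ of its children, and choose any $P_v\subset U_v$ of size $\min(k_v,|U_v|)$. On $U_v$ place an expander: a graph with degrees at most an absolute constant $\Delta$, in which every set $S$ has at least $\min(|S|,|U_v\setminus S|)$ boundary edges. Each expander edge whose tokens have different locations defines a demand of size $B$ between these locations.

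A demand separated by $S_v$ comes from the expander of a proper ancestor of $v$, and one of its tokens belongs to $P_v$. Such demands have total size at most $B\Delta\eta k_v\le2\Delta\eta|\delta(S_v)|$. By Lemma~\ref{lem:racke}, all demands can be routed with load $\log^{O(1)}N$. For each demand, sample $B$ paths independently from its routing. By Chernoff's inequality and a union bound over the edges, the resulting bundles satisfy (i) with positive probability.

Now let $d$ be as in (ii). Then $|d(S_v)|\le Bk_v$ for all $v$. Since $d(S_v)$ is the sum of $d(S_w)$ over the children of $v$, induction gives $|d(S_v)|\le B|P_v|$. Let $\sigma_v$ be the function on tokens that spreads the amount $d(S_v)/B$ evenly over $P_v$, with $\sigma_v=0$ if $P_v$ is empty. Thus $|\sigma_v|\le1$, and $\sigma_v=0$ at the root. For an inner node $v$, the function
\[
\sum_{w\text{ child of }v}\sigma_w-\sigma_v
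\]
is supported on $U_v$, has sum zero, and is bounded by $2$. It is therefore the divergence of a flow bounded by $2$ on the expander of $v$. The sum of these functions over all inner nodes is $\sum_{x\text{ leaf}}\sigma_x$, which becomes $d/B$ when tokens are identified with their locations. Using the expander flows as coefficients of the bundles proves (ii).
\end{proof}

From now on, $\alpha=\log^{O(1)}n\ge1$ is a common bound for the factors in Lemma~\ref{lem:stretch} and Lemma~\ref{lem:bundle}(i) with $N=n^2$.

\subsection{Capacities in a polynomial range}
As in the tree construction of \cite{AKPW}, we balance the width of the weight classes against their number. Each class will cost a factor $\alpha^{O(1)}$. The essential point is that the much larger factor $B$ is charged only to original edges, so it does not compound.

\begin{lem}\label{lem:poly}
If $G$ has at most $n$ edges and $\max\theta\le n^6\min\theta$, then $(\theta,c)$ has a $\Lambda(n)$-generator.
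\end{lem}
\begin{proof}
Let $B=\lceil\exp\sqrt{\ln n\ln\ln n}\rceil$. By enlarging $C$ we may assume that $n$ is large, so that $2\alpha\le B\le n/2$. Normalize $\min\theta=1$, and round each $\theta_e$ down to a power $\theta'_e=B^i$. We call $i$ the \emph{class} of $e$. The classes are $0,\dots,h$, with $h\le6\ln n/\ln B$.

\emph{Construction.} We build graphs $H_0,\dots,H_h$ on $V$. Each edge $k$ of $H_i$ represents a flow $\pi_k$ in $G$ that sends $B^i$ units from the tail of $k$ to its head, and it has a cost $c_k\ge c(\supp\pi_k)$. For a flow $g$ on $H_i$ put $\Pi_ig=\sum_kg_k\pi_k$, so that $\dv\Pi_ig=B^i\dv g$. The graph $H_i$ consists of the following edges.
\begin{itemize}
\item One copy of each edge of class $i$, and $B$ copies of each edge of a higher class. A copy of $e$ represents $B^i1_e$ and costs $c_e$.
\item If $i\ge1$, one edge for each bundle that Lemma~\ref{lem:bundle} provides in $H_{i-1}$. It represents the image of the bundle flow under $\Pi_{i-1}$. Its cost is the sum of the costs of the $B$ paths.
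\end{itemize}
Lemma~\ref{lem:bundle}(i) gives
\[
|H_i|\le\frac\alpha B|H_{i-1}|+Bn,\qquad
c(H_i)\le\alpha\,c(H_{i-1})+Bc(E),\qquad
\sum_{k\in H_i}|\pi_k|\le\alpha\sum_{k\in H_{i-1}}|\pi_k|+\theta',
\]
where $H_{-1}$ is empty. By induction $|H_i|\le2Bn\le n^2$, which justifies the use of $\alpha$, and
\begin{equation}\label{eq:inv}
c(H_i)\le(2\alpha)^iB\,c(E),\qquad\sum_{k\in H_i}|\pi_k|\le(2\alpha)^i\theta' .
\end{equation}
Choose a forest in each $H_i$ by Lemma~\ref{lem:stretch}. Let $\Phi$ consist of the circulations $(2\alpha)^{-h}\Pi_iz$, where $0\le i\le h$ and $z$ is a fundamental cycle in $H_i$. By \eqref{eq:inv} they are bounded by $\theta$, and their supports have total cost at most
\begin{equation}\label{eq:cost}
(h+1)\,\alpha\,(2\alpha)^hB\,c(E).
\end{equation}

\emph{Decomposition.} Let $f$ be a circulation with $|f|\le\theta'$, and let $f_i$ be its restriction to class $i$. We construct flows $g_i$ on $H_i$ with
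\begin{equation}\label{eq:gi}
|g_i|\le2^i,\qquad\dv\Pi_ig_i=\dv(f_0+\dots+f_i).
\end{equation}
Start with $g_0=f_0$. Suppose that $g_i$ is given and $i<h$. If fewer than $B$ edges of $H_i$ cross the boundary of a set $S$, then no edge of class greater than $i$ crosses it. Since $B^i\dv g_i=-\dv(f_{i+1}+\dots+f_h)$, it follows that $(\dv g_i)(S)=0$.

Lemma~\ref{lem:bundle} now yields a combination $\widehat g_i$ of bundle flows, with coefficients bounded by $2^{i+1}$, such that $\dv\widehat g_i=\dv g_i$ and $|\widehat g_i|\le2^{i+1}\alpha$. Let $g_{i+1}$ equal these coefficients on the bundle edges of $H_{i+1}$, equal $B^{-i-1}f_{i+1}$ on the copies of class $i+1$, and vanish elsewhere. Then
\[
\Pi_{i+1}g_{i+1}=\Pi_i\widehat g_i+f_{i+1},
\]
so \eqref{eq:gi} holds for $i+1$. The last flow $g_h$ is a circulation, and we set $\widehat g_h=0$. Summing the displayed identities gives
\[
f=\sum_{i=0}^h\Pi_i(g_i-\widehat g_i).
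\]
Each $g_i-\widehat g_i$ is a circulation on $H_i$ bounded by $3\alpha2^h$. It is therefore a combination of fundamental cycles with coefficients of at most that size. Since $\theta\le B\theta'$, property (iii) holds with the bound $3\alpha B(4\alpha)^h$. Finally, $\ln B+h\ln(4\alpha)=O(\sqrt{\ln n\ln\ln n})$, so this bound and the factor in \eqref{eq:cost} are at most $\Lambda(n)$.
\end{proof}

\subsection{Arbitrary capacities}
To be uniform in the coefficients, we must avoid charging a thick edge once for every smaller scale. The following lemma makes this possible. Its proof is a girth argument of the kind used for online Steiner forests \cite{AAB}.

\begin{lem}\label{lem:order}
Let $G$ have at most $n$ edges, listed in any order. Call an edge $e$ \emph{closing} if its ends are connected by earlier edges. In that case let $z_e$ be a cheapest cycle consisting of $e$ and earlier edges. Then
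\[
\sum_{e\text{ closing}}c(\supp z_e)\le\alpha(1+\ln n)\,c(E).
\]
\end{lem}
\begin{proof}
Let $\kappa_1\ge\kappa_2\ge\cdots$ be the costs of the cycles $z_e$. The non-closing edges form a spanning forest. Add to it the $t$ closing edges that correspond to $\kappa_1,\dots,\kappa_t$. The last edge of any cycle in the resulting graph is one of these $t$ edges, so the cycle costs at least $\kappa_t$. Every spanning forest of this graph has $t$ fundamental cycles. Lemma~\ref{lem:stretch} thus gives $t\kappa_t\le\alpha\,c(E)$, and summing over $t$ proves the claim.
\end{proof}

\begin{thm}\label{thm:gen}
If $G$ has at most $n$ edges, then every pair $(\theta,c)$ has a $\Lambda(n)$-generator.
\end{thm}
\begin{proof}
Order the edges by decreasing capacity and take the cycles $z_e$ of Lemma~\ref{lem:order}. For $k\in\mathbb Z$ put $E_k=\{e:n^{3k}\le\theta_e<n^{3k+3}\}$. For each nonempty $E_k$, let $G_k$ be the union of $E_k\cup E_{k+1}$ and the cycles $z_e$ of the closing edges in $E_k\cup E_{k+1}$. Give $G_k$ the capacities $\theta^{(k)}=\min(\theta,n^{3k+6})$. They are at least $n^{3k}$, so Lemma~\ref{lem:poly} provides a generator for $G_k$. Let $\Phi$ be the union of these generators. Property (i) is clear. Property (ii) follows from
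\[
\sum_kc(G_k)\le2\big(1+\alpha(1+\ln n)\big)c(E).
\]

For (iii), it suffices to write any circulation $f$ with $|f|\le\theta$ as a sum of circulations $f^{(k)}$ on the graphs $G_k$ with $|f^{(k)}|\le2\theta^{(k)}$. We subtract such terms in increasing order of $k$. We maintain that the current remainder $f$ vanishes on all $E_j$ with $j<k$ and satisfies $|f|\le2\theta$.

Take a conformal decomposition of $f$, and let $g$ be the sum of the terms that meet $E_k$. Then $g=f$ on $E_k$, and
\[
|g|+|f-g|=|f|,\qquad |g|\le\sum_{e\in E_k}|f_e|\le2n^{3k+4}.
\]
Call an edge \emph{thick} if $\theta_e\ge n^{3k+6}$. The cycles $z_e$ with $e$ in an initial segment of the order form a basis of the cycle space of that segment. Expand $g$ in this basis and drop the terms with $e$ thick, which are supported on thick edges. This leaves a circulation on $G_k$ that agrees with $g$ on $E_k\cup E_{k+1}$. Cancel directed cycles of thick edges until none remains, and call the result $f^{(k)}$.

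On the thick edges $f^{(k)}$ is acyclic, so there it is bounded by
\[
\sum_{e\in E_k\cup E_{k+1}}|g_e|\le2n^{3k+5}.
\]
Hence $|f^{(k)}|\le2\theta^{(k)}$. Replacing $f$ by $f-f^{(k)}$ makes it zero on $E_k$, does not increase $|f|$ on $E_{k+1}$, and increases $|f|$ by at most $2n^{3k+5}$ on thick edges. The total increase on an edge $e$ is at most
\[
\sum_{k:\ n^{3k+6}\le\theta_e}2n^{3k+5}\le\frac{2\theta_e}{n(1-n^{-3})}\le\theta_e .
\]
Thus the bound $|f|\le2\theta$ is maintained. After the last step the remainder is zero.
\end{proof}

\section{A Robust Kaczmarz Method}\label{sec:kacz}
\subsection{From capacities to energy}
In this section $\Cyc(G)\ne\{0\}$ carries the energy inner product. Given a weighting $X$ of the error components, we choose capacities and costs so that one member of the generator makes progress on $X$ in proportion to its support.

\begin{lem}\label{lem:oracle}
Let $X$ be a self-adjoint positive semidefinite operator on $\Cyc(G)$ with $\tr X=1$, and let $\mu$ be a probability distribution on $E$. There is a circulation $v$ with $\nm v_r=1$ and
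\begin{equation}\label{eq:oracle}
\dual{Xv,v}_r\ge\mu(\supp v)/Q,\qquad Q=16\Lambda^4\ln(2n),
\end{equation}
where $\Lambda=\Lambda(n)$ is the bound of Theorem~\ref{thm:gen}.
\end{lem}
\begin{proof}
Let $\xi$ be a centered Gaussian vector in $\Cyc(G)$ with covariance $X$. Put
\[
\theta_e=(\Ex\,\xi_e^2)^{1/2},\qquad c_e=r_e\theta_e^2+\mu_e,
\]
and delete the edges with $\theta_e=0$. Since $\sum_er_e\theta_e^2=\Ex\nm\xi_r^2=1$, the total cost is at most $2$. Let $\Phi$ be a $\Lambda$-generator for $(\theta,c)$ without zero members.

Put $M=\max_e|\xi_e|/\theta_e$. Then $\Ex\exp(M^2/4)\le\sqrt2\,n$, so $\Ex M^2\le4\ln(2n)$. By Definition~\ref{def:gen}(iii), $\nm\xi_r^2\le\Lambda M\sum_\varphi|\dual{\xi,\varphi}_r|$. Taking expectations gives
\[
1\le2\Lambda\sqrt{\ln(2n)}\sum_{\varphi\in\Phi}\dual{X\varphi,\varphi}_r^{1/2}.
\]
Since $\sum_\varphi c(\supp\varphi)\le2\Lambda$, some $\varphi\in\Phi$ satisfies $\dual{X\varphi,\varphi}_r\ge c(\supp\varphi)^2/Q$. Now $c(\supp\varphi)\ge\mu(\supp\varphi)$, and $c(\supp\varphi)\ge\nm\varphi_r^2$ because $|\varphi|\le\theta$. So $v=\varphi/\nm\varphi_r$ satisfies \eqref{eq:oracle}.
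\end{proof}

\subsection{Selection of the rows and convergence}
We collect such vectors by the matrix multiplicative weights method \cite{AK}, with a second potential that controls the overlap.

\begin{thm}\label{thm:main}
For every graph with $n\ge3$ edges and all positive resistances, $\Cyc(G)$ has a $1$-stable list of overlap at most
\[
s=\exp\big(C\sqrt{\ln n\,\ln\ln n}\big),
\]
where $C$ is an absolute constant. Consequently, every consistent flow system \eqref{eq:flow} is equivalent to a system $\widehat Ax=\widehat b$ with unit rows, at most $s$ nonzeros per column, and
\[
\nm x^2\le\nm{\widehat Ax}^2\le s\nm x^2\qquad\text{for all }x\in\row(A).
\]
If $x_0\in\row(A)$, then $k$ sweeps of \eqref{eq:kacz} over these rows, in any order and with $\omega=1/s$, give
\[
\nm{x_k-A^+b}^2\le\Big(1-\frac1{4s}\Big)^k\nm{x_0-A^+b}^2 .
\]
Each sweep costs $O(sn)$ operations.
\end{thm}
\begin{proof}
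Start with the empty list. For the current list of unit vectors $v_j$, let $S=\sum_j\dual{\cdot,v_j}_rv_j$, and let $w_e$ be the number of supports that contain $e$. Put
\[
\Psi=\tr e^{-S},\qquad\Xi=\sum_e2^{w_e}.
\]
While $\Psi>e^{-1}$, append the vector $v$ given by Lemma~\ref{lem:oracle} for $X=e^{-S}/\Psi$ and $\mu_e=2^{w_e}/\Xi$.

Write $p=\mu(\supp v)$. By the Golden--Thompson inequality, the new potentials satisfy
\[
\Psi'\le\Psi\big(1-(1-e^{-1})\dual{Xv,v}_r\big)\le\Psi e^{-p/(2Q)},\qquad
\Xi'=\Xi(1+p)\le\Xi e^p .
\]
Let $\tau$ be the sum of the values $p$ so far. Then $\Psi\le ne^{-\tau/(2Q)}$ and $\Xi\le ne^\tau$. The stopping rule forces $\tau\le2Q(1+\ln n)+1$ at all times, so $\max_ew_e=O(Q\log n)$. Each round increases some $w_e$, so the procedure stops. At that point $\tr e^{-S}\le e^{-1}$, and hence $S\succeq I$. This is the required list.

Each vector $R^{1/2}v_j$ lies in $\row(A)$ and therefore equals $A^\top y_j$ for some $y_j$. Use these vectors as the rows of $\widehat A$, with $\widehat b_j=y_j^\top b$. They span $\row(A)$, so the two systems are equivalent. The remaining claims follow from Lemma~\ref{lem:ssc}, with one form for each edge.
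\end{proof}

\begin{rem}\label{rem:unit}
For unit resistances, the polylogarithmic size bound $O(n\log^5n)$ follows from the localization theorem of Schild, Rao and Srivastava \cite{SRS}. Let $G$ be simple and let $P$ be the orthogonal projection onto $\Cyc(G)$. By that theorem, the entrywise absolute value of $P$ has norm $O(\log^2n)$, so $\sum_e\nm{P1_e}_1^2=O(n\log^4n)$. Conformal decomposition of the vectors $P1_e$ gives
\[
1=\sum_e\dual{XP1_e,P1_e}\le\Big(\sum_e\nm{P1_e}_1^2\Big)\max_{z\text{ cycle}}\frac{\dual{Xz,z}}{|\supp z|^2}.
\]
This is \eqref{eq:oracle} for uniform $\mu$ with $Q=O(\log^4n)$. Running the procedure above with this fixed $\mu$ gives a $1$-stable list of size $n\tau=O(n\log^5n)$. The obstruction in the next section is therefore caused by the contrast in the coefficients.
\end{rem}

\section{A Lower Bound}\label{sec:lower}
\subsection{The graph}
Fix $h\ge1$ and $q=2^{6h+4}$, and let $\mathbb F$ be the field with $q$ elements. We use the fact that distinct polynomials of low degree rarely agree, as in the designs of \cite{NW}.

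For $0\le i\le h$, a \emph{node of level $i$} is a tuple $(p;a_1,\dots,a_i)$, where $p\in\mathbb F[t]$ has degree at most $h$ and $a_j\in\mathbb F$. Its parent is obtained by deleting $a_i$. The nodes of level $0$ have a common root as their parent. The \emph{group} of $(p;a_1,\dots,a_i)$ consists of the nodes $(p';a_1,\dots,a_i)$ with
\[
p'\equiv p\pmod{(t-a_1)\cdots(t-a_i)} .
\]
Level $0$ is a single group, and each group of level $h$ has $q$ nodes. We need two further properties.
\begin{itemize}
\item[(P1)] Distinct nodes in one group of level $i\ge1$ have distinct parents, and these parents lie in one group.
\item[(P2)] If $w\ne w'$ lie in one group, then at most $h$ children of $w$ share a group with a child of $w'$.
\end{itemize}
The first is immediate. For the second, the new coordinate must be a root of the nonzero polynomial $(p-p')/\prod_{j\le i}(t-a_j)$.

Form $G_h$ from this tree as follows. Merge each group of level $h$ into one vertex. Subdivide the edge above each node of level $i$ into $q^{h-i}$ edges. Each level then contributes $q^{2h+1}$ edges, so
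\begin{equation}\label{eq:n}
n=(h+1)q^{2h+1},\qquad\log_2n=12h^2+O(h).
\end{equation}
The edges of level $h$ get resistance $1$. All other edges get resistance $\epsilon^2$, where $0<\epsilon\le1/n$.

For a circulation $f$, let $u_i(w)$ be the flow into the node $w$ of level $i$ from its parent. For $i<h$, the value $u_i(w)$ is the sum of $u_{i+1}$ over the $q$ children of $w$. The map $f\mapsto u_h$ is a bijection onto the vectors that sum to zero on every group of level $h$. By (P1), the children of the nodes in one group form a union of groups. Hence \emph{$u_i$ sums to zero on every group of every level}. Since $|f_e|\le\nm{u_h}_1\le\sqrt n\,\nm{u_h}$, we also have
\begin{equation}\label{eq:equiv}
\nm{u_h}^2\le\nm f_r^2\le2\nm{u_h}^2 .
\end{equation}

\subsection{Sparse circulations have large energy}
Flow that enters a group through one node must leave through others. For a sparse circulation, this nearly doubles the $\ell_1$ norm at each level.

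\begin{lem}\label{lem:double}
Every circulation $f$ on $G_h$ satisfies $|\supp f|\,\nm{u_h}^2\ge4^{h-1}\nm{u_0}^2$.
\end{lem}
\begin{proof}
We may assume that $\nm{u_0}=1$. Put
\[
\sigma=\max_iq^{-i}|\supp u_i|,\qquad\mathcal E=q^h\nm{u_h}^2 .
\]
The Cauchy--Schwarz inequality gives $q^i\nm{u_i}^2\le\mathcal E$ for all $i$, and in particular $\mathcal E\ge1$. Also $|\supp f|\ge q^h\sigma$. It therefore suffices to derive a contradiction from $\sigma\mathcal E<4^{h-1}$.

Call a group of level $i$ \emph{light} if it contains at most $\sqrt q$ nodes of $\supp u_i$. Let $m_i$ be the sum of $|u_i|$ over the light groups. Since $|\supp u_0|\le\sigma<4^{h-1}\le\sqrt q$, level $0$ is light and $m_0\ge1$.

Fix $i<h$. Let $Y$ be the set of all children of those nodes of $\supp u_i$ that lie in light groups. Then $\sum_{y\in Y}|u_{i+1}(y)|\ge m_i$. Call $y\in Y$ \emph{good} if its group is light and contains no other element of $Y$.

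By (P1) and (P2), at most $\sigma q^i\cdot\sqrt q\cdot h$ elements of $Y$ share a group with another element of $Y$. At most $\sigma q^{i+1}/\sqrt q$ groups of level $i+1$ are not light. Hence at most $(h+1)\sigma q^{i+1}/\sqrt q$ elements of $Y$ are not good. By the Cauchy--Schwarz inequality, the sum of $|u_{i+1}|$ over them is at most
\[
\Big(\frac{(h+1)\,\sigma\mathcal E}{\sqrt q}\Big)^{1/2}
\le\Big(\frac{2^h\,4^{h-1}}{2^{3h+2}}\Big)^{1/2}=\frac14 .
\]
The good elements lie in distinct light groups. Since $u_{i+1}$ sums to zero on the group of a good element $y$, that group contributes at least $2|u_{i+1}(y)|$ to $m_{i+1}$. Thus $m_{i+1}\ge2(m_i-\frac14)$, which means that $m_{i+1}-\frac12\ge2(m_i-\frac12)$. It follows that $m_h>2^{h-1}$. On the other hand,
\[
m_h^2\le|\supp u_h|\,\nm{u_h}^2\le\sigma\mathcal E<4^{h-1},
\]
which is a contradiction.
\end{proof}

\begin{thm}\label{thm:lower}
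For all large $h$ and all $0<\epsilon\le1/n$, every $\gamma$-stable list in $\Cyc(G_h)$ has size at least
\[
\gamma\,n\,2^{\frac12\sqrt{\log_2n}} .
\]
\end{thm}
\begin{proof}
For each of the $q^{h+1}$ polynomials $p$, let $\ell_p(f)=u_0(p)$. The $q^h$ descendants of $p$ at level $h$ lie in distinct groups. Take $u_h=1-1/q$ on these descendants, $u_h=-1/q$ on the other nodes of their groups, and $u_h=0$ elsewhere. The corresponding circulation $f^p$ satisfies
\begin{equation}\label{eq:test}
\ell_p(f^p)=\nm{u_h}^2=q^h(1-1/q).
\end{equation}
By \eqref{eq:equiv}, $\nm{\ell_p}_*^2\ge q^h/4$. For a $\gamma$-stable list $\Phi$, Lemma~\ref{lem:double} and \eqref{eq:stab} now give
\begin{equation}\label{eq:trace}
\sum_{\varphi\in\Phi}|\supp\varphi|
\ge4^{h-1}\sum_p\sum_{\varphi\in\Phi}\frac{\ell_p(\varphi)^2}{\nm\varphi_r^2}
\ge\gamma\,4^{h-2}q^{2h+1}=\gamma\,n\,\frac{4^{h-2}}{h+1}.
\end{equation}
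By \eqref{eq:n}, $\frac12\sqrt{\log_2n}=\sqrt3\,h+O(1)$. Since $\sqrt3<2$, the claim follows.
\end{proof}

\begin{coro}\label{cor:lower}
Consider a flow system on $G_h$ with $h$ large, and put $\Theta=2^{\frac12\sqrt{\log_2n}}$.
\begin{itemize}
\item[(i)] Let a finite, possibly random, sequence of rows from $\row(A)$ and parameters $\omega_j\in(0,1]$ be chosen independently of the initial error. Suppose that the steps \eqref{eq:kacz} give $\Ex\nm{e_J}\le\frac12\nm{e_0}$ for every initial error $e_0\in\row(A)$. Then the expected total number of nonzeros in the sequence is at least $n\Theta/4$.
\item[(ii)] If $\row(\widehat A)=\row(A)$ and $\widehat A^\top\widehat A$ has condition number $\kappa$ on this space, then $\widehat A$ has at least $n\Theta/\kappa$ nonzeros.
\end{itemize}
\end{coro}
\begin{proof}
For (i), let $v_j$ be the normalized rows and put $t_j=\dual{e_{j-1},v_j}$. Then $\sum_j\omega_j^2t_j^2\le\sum_j\omega_j(2-\omega_j)t_j^2\le\nm{e_0}^2$. Hence
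\[
\nm{e_0}\big(\nm{e_0}-\nm{e_J}\big)\le\dual{e_0,e_0-e_J}
=\sum_j\omega_jt_j\dual{e_0,v_j}\le\nm{e_0}\Big(\sum_j\dual{e_0,v_j}^2\Big)^{1/2}.
\]
By Jensen's inequality, \eqref{eq:stab} holds in expectation with $\gamma=1/4$. Now take expectations in \eqref{eq:trace}.

For (ii), scale $\widehat A$ to have norm $1$. Its rows then have length at most $1$, so its nonzero rows form a $\kappa^{-1}$-stable list.
\end{proof}

\begin{rem}
These bounds count explicitly stored nonzeros. They do not restrict factored or implicit representations of the rows, such as the one in \cite{KOSZ}.
\end{rem}

\section{Application to $H(\mathrm{div})$ Systems}\label{sec:hdiv}
Let $\mathcal T$ be a shape-regular simplicial mesh or a uniform cubic mesh in $\R^d$ with $N$ faces. Let $W$ be the lowest-order Raviart--Thomas space, whose unknowns are the fluxes through the faces. We equip $W$ with the inner product \eqref{eq:hdiv}, where $\lambda$ and $\beta$ are positive and constant on each cell. For $z\in W$, let $\supp z$ be the set of faces with nonzero flux.

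\begin{thm}\label{thm:hdiv}
\leavevmode
\begin{itemize}
\item[(i)] For all such $\lambda$ and $\beta$, the space $W$ has a $c_0$-stable list in which each face belongs to at most $\Lambda(N)$ supports. The constant $c_0>0$ depends only on $d$ and the shape regularity. Relaxed successive corrections along this list reduce the energy error by a factor $\delta$ in $N^{1+o(1)}\log(2/\delta)$ operations, uniformly in $\lambda$ and $\beta$.
\item[(ii)] There are arbitrarily large uniform cubic meshes of a cube in $\R^3$, with coefficients $\lambda=1$ and $\beta\in\{1,\epsilon^2,\epsilon^4\}$, for which the following holds when $\epsilon$ is small enough. Every $\gamma$-stable list in $W$, which may depend on $\epsilon$, satisfies
\[
\sum_z|\supp z|\ge\gamma\,N\,2^{\frac25\sqrt{\log_2N}} .
\]
\end{itemize}
\end{thm}
\begin{proof}
(i) Form a graph with one vertex for each cell and one extra vertex $o$. Each interior face gives an edge between its two cells, and each boundary face gives an edge from its cell to $o$. Add one further edge from $o$ to each cell $K$. Assign to $u\in W$ its fluxes on the face edges, and the value $\int_K\dv u$ on the further edge of $K$. This is a linear bijection from $W$ onto the cycle space.

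By scaling, $\nm u_{L^2(K)}^2$ is equivalent to $(\operatorname{diam}K)^{2-d}$ times the sum of the squared fluxes through the faces of $K$. Hence $a(u,u)$ is equivalent to the energy with resistances
\[
r_K=\lambda_K/|K|,\qquad r_F=\sum_{K\supset F}\beta_K(\operatorname{diam}K)^{2-d},
\]
with constants that do not depend on $\lambda$ and $\beta$. The graph has $O(N)$ edges, so Theorem~\ref{thm:main} gives the list. At most $2d\,\Lambda(N)$ of its members are nonzero on any one cell. Thus Lemma~\ref{lem:ssc} applies, with one form for each cell. A correction along $z$ costs $O(|\supp z|)$ operations, which gives the stated complexity.

(ii) Embed $G_h$ in the cubic lattice by Lemma~\ref{lem:embed}, and let $L=3\lceil\sqrt n\,\rceil$ as in that lemma. Regard the lattice points as unit cells, and call the cells of the embedded graph \emph{channel cells}. Take a cube of side $O(L)$ that contains them in its interior. Then $N$ is of order $L^3$, hence of order $nL$, and $\log_2N=18h^2+O(h)$.

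On each path that represents an edge of level $h$, mark one inner cell. Set $\beta=\epsilon^2$ on the marked cells, $\beta=\epsilon^4$ on the other channel cells, and $\beta=1$ elsewhere. Let $a_0\le a$ be the semidefinite form obtained at $\epsilon=0$. Its kernel consists of the divergence-free fields that vanish off the channel cells. These correspond bijectively to the circulations $f$ on $G_h$, and the field of $f$ has at least $L|\supp f|$ nonzero fluxes.

Extend the maps $u_0$ and $u_h$ to all of $W$ by reading each entry from one fixed face of the corresponding path. For $u_h$, use a face of the marked cell. Below, $C_1,C_2,C_3$ are absolute constants. For all $z\in W$ we have
\[
\epsilon^2\nm{u_h(z)}^2\le C_1^2\,a(z,z).
\]
For $z\in\ker a_0$ and small $\epsilon$ we have $a(z,z)\le C_2\epsilon^2\nm{u_h(z)}^2$. By \eqref{eq:test}, the functionals $\ell_p(z)=u_0(z)(p)$ therefore satisfy
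\begin{equation}\label{eq:dualmesh}
\nm{\ell_p}_*^2\ge\frac{q^h}{2C_2\epsilon^2}.
\end{equation}

For each set of faces, $a_0$ defines a norm on the functions supported in that set, modulo those in $\ker a_0$. There are finitely many such sets. Hence there is a constant $M$, depending on the mesh but not on $\epsilon$, such that every $z\in W$ splits as $z=z_0+z_1$ with
\[
z_0\in\ker a_0,\qquad\supp z_0\subset\supp z,\qquad|z_1|_2\le M\,a(z,z)^{1/2},
\]
where $|\cdot|_2$ is the Euclidean norm of the fluxes. Normalize $a(z,z)=\epsilon^2$. Then $\nm{u_h(z_0)}\le C_1+M\epsilon$, and Lemma~\ref{lem:double} gives
\[
\nm{u_0(z)}\le(C_1+M\epsilon)\Big(\frac{|\supp z|}{4^{h-1}L}\Big)^{1/2}+M\epsilon .
\]
Since $|\supp z|\ge1$, it follows for all small $\epsilon$ and all $z\ne0$ that
\[
\sum_p\frac{\ell_p(z)^2}{a(z,z)}\le\frac{C_3\,|\supp z|}{4^hL\epsilon^2}.
\]
Sum this over a $\gamma$-stable list and use \eqref{eq:dualmesh}. The total support is at least a constant times $\gamma4^hLq^{2h+1}$, and hence at least a constant times $\gamma N4^h/(h+1)$. Since $\frac25\sqrt{18}<2$, the claim follows for large $h$.
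\end{proof}

\begin{rem}
If the further edges from $o$ to the cells are omitted in the proof of (i), the cycle space is exactly the divergence-free subspace. We then obtain a splitting of the kernel in the sense of \cite{LWXZ,Sch}, with overlap $N^{o(1)}$, that is stable in the $\beta$-weighted $L^2$ norm. The splitting depends on $\beta$, but its bounds do not.
\end{rem}

\section{Conclusion}\label{sec:con}
For flow systems, the dense projection onto an approximate kernel can be replaced by $n^{1+o(1)}$ nonzeros of ordinary Kaczmarz rows, with bounds that are uniform in all coefficients. The overhead per edge lies between $\exp(\Omega(\sqrt{\log n}))$ and $\exp(O(\sqrt{\log n\log\log n}))$, and the same is true for three-dimensional $H(\mathrm{div})$ problems. Two questions remain open: whether the factor $\sqrt{\log\log n}$ in the exponent can be removed, and whether the rows can be constructed in almost linear time.

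\appendix
\section{An Embedding in the Cubic Lattice}
The following is a version of the embedding of Kolmogorov and Barzdin \cite{KB}. We give a proof because we also need a lower bound on the lengths of the paths.

\begin{lem}\label{lem:embed}
Let $G$ have $n$ edges and no isolated vertices, and put $L=3\lceil\sqrt n\,\rceil$. There is an induced subgraph of $\mathbb Z^3$, contained in a cube of side $O(L)$, that is obtained from $G$ by replacing each vertex by a tree and each edge by a path of length at least $L$.
\end{lem}
\begin{proof}
Replace each vertex of degree greater than $3$ by a path of vertices of degree at most $3$, and then subdivide every edge once. The result is bipartite, with maximum degree $3$ and at most $3n$ vertices on each side.

In a bottom plane and a top plane, call the points $(2x,2y)$ with $0\le x,y<L$ \emph{ports}. Put one side of the bipartite graph in each plane. Reserve three consecutive ports of one row for each vertex, which is possible because $L^2\ge9n$. Represent the vertex by the segment through as many of these ports as its degree.

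The edges define a partial matching from bottom ports to top ports. Extend it to a permutation of the $L\times L$ array. By K\"onig's edge colouring theorem, this permutation is a product of three permutations that preserve rows, columns and rows, respectively. We route each factor in a slab of height $L+2$. For a factor that preserves rows and sends $(x,y)$ to $(x',y)$, the path moves in straight segments through
\begin{gather*}
(2x,2y,0),\ (2x,2y,x+1),\ (2x,2y+1,x+1),\ (2x'+1,2y+1,x+1),\\
(2x'+1,2y,x+1),\ (2x'+1,2y,L+1),\ (2x',2y,L+1),\ (2x',2y,L+2).
\end{gather*}
These paths are vertex-disjoint. For the factor that preserves columns, exchange the first two coordinates. Keep only the paths that represent edges. Finally, double all coordinates and insert the midpoints of the lattice edges in use. This makes the subgraph induced.
\end{proof}

\end{document}
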